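# Performance guarantees for convex hierarchical clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical clustering of points in Euclidean space is *convex* if every split is made by a hyperplane. We show that for any $0<\delta\le1$, any data set in any dimension has a convex hierarchical clustering in which, for *every* $k$, the level with $O_\delta(k^{1+\delta})$ clusters is within a factor $O(1/\delta)$ of the optimal $k$-means cost and within $O(1/\sqrt\delta)$ of the optimal $k$-median cost. For small $\delta$, both factors are the best possible up to absolute constants. In particular, $k^{1+o(1)}$ clusters cannot give a constant factor for all $k$ at once. For one prescribed $k$ and any fixed $\varepsilon>0$, we show that they do suffice to come within $1+\varepsilon$ of optimal. These are existence results, and we do not analyze running time.

*Key words:* Hierarchical clustering, $k$-means, tree-structured vector quantization, binary space partition

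## 1 Introduction

A *convex hierarchical clustering* of a finite multiset in $\mathbf R^d$ starts with a single cluster and repeatedly divides one cluster by a hyperplane, until each cluster consists of copies of one point. Equivalently, it is a hierarchical clustering in which the clusters at each level have disjoint convex hulls. We write $\mathbb C_\ell$ for the level with $\lfloor\ell\rfloor$ clusters, or for the last level if there is no such level.

Many of the top-down methods in everyday use produce hierarchies of this kind, among them bisecting $k$-means, $k$-d trees, principal direction trees and tree-structured vector quantizers. Their cells have simple shapes, and a new point can be placed by linear tests. They are usually judged by the cost

$$\mathrm{cost}_p(\mathbb C)=\sum_{A\in\mathbb C}\ \min_{\mu\in\mathbf R^d}\sum_{x\in A}|x-\mu|^p ,$$

where $|\cdot|$ is the Euclidean norm and $p=2$ ($k$-means) or $p=1$ ($k$-median). Let $\mathrm{opt}_p(k)$ be the least cost of any $k$-clustering.

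Dasgupta and Long [7] asked whether one hierarchy can be good at every level. They showed that it can when the cost is the maximum radius, and Plaxton [22] did the same for the two costs above. These constructions move small clusters as indivisible units, so their larger clusters may interpenetrate. An optimal flat clustering, on the other hand, can always be taken to be convex. Thus convexity alone is free, and hierarchy alone costs a constant factor. What does it cost to have both? The answer limits every method that splits by hyperplanes, however the splits are chosen.

The difficulty is that a hyperplane drawn at a coarse level passes through clusters that matter only at finer levels, and the fragments can never be rejoined. We allow extra clusters to absorb these fragments, and determine the resulting tradeoff.

**Theorem 1** *There is an absolute constant $C$, and for each $0<\delta\le1$ a constant $C_\delta$, such that any data set in any Euclidean space has a convex hierarchical clustering with*

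$$\mathrm{cost}_p(\mathbb C_{C_\delta k^{1+\delta}})\ \le\ C\,\delta^{-p/2}\,\mathrm{opt}_p(k)\qquad\text{for all }k\ge1\text{ and }p=1,2.$$

**Remark** Neither constant depends on the dimension, the number of points or the spread of the data.

The factor $\delta^{-p/2}$ cannot be improved, even if only two values of $k$ are of interest.

**Theorem 2** *There is an absolute constant $c>0$ such that, for all large $d$ and all $1\le B\le e^{cd}$, there are a data set in $\mathbf R^d$ and integers $k_1,k_2\le e^{d/c}$ with the following property. Every convex hierarchical clustering has some $k\in\{k_1,k_2\}$ for which*

$$\mathrm{cost}_p(\mathbb C_{Bk})\ \ge\ c\left(\frac{d}{\ln 2B}\right)^{p/2}\mathrm{opt}_p(k)\ >\ 0\qquad\text{for }p=1,2.$$

Take $B=Ae^{\delta d/c}$, where $A\ge1$ is any constant, $\delta\le c^2/2$ and $d$ is large. It follows that $Ak^{1+\delta}$ clusters cannot achieve a factor better than $\Omega(\delta^{-p/2})$, matching Theorem 1. Taking $B$ constant shows that with $O(k)$ clusters the $k$-means factor can be $\Omega(\log k)$. So the constant-factor guarantee for unrestricted hierarchies fails for convex ones, and a polynomial number of extra clusters is both necessary and sufficient to restore it.

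One might suspect that hyperplane cuts are simply a poor way to imitate a Voronoi diagram in high dimension. Our last result shows that they are not.

**Theorem 3** *Let $S$ be a set of $k\ge2$ points in $\mathbf R^d$ and let $0<\varepsilon\le1/2$. Then $\mathbf R^d$ can be divided by recursive hyperplane cuts into*

$$k\cdot\varepsilon^{-O(1)}\exp O\!\left(\sqrt{\ln k\,\ln(1/\varepsilon)}\right)$$

*cells, each labeled by a point of $S$, so that every $x\in\mathbf R^d$ is within $(1+\varepsilon)\min_{s\in S}|x-s|$ of its label. The implied constants are absolute.*

Let $S$ be a set of optimal centers. Then for one prescribed $k$ and fixed $\varepsilon$, a convex hierarchy can come within $1+\varepsilon$ of the optimal $k$-means, $k$-median or $k$-center cost using $k^{1+o(1)}$ clusters. The loss in Theorem 2 comes from having to serve a second value of $k$.

## 2 Earlier work on hierarchies and hyperplane trees

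For unrestricted hierarchies, the results of [7,22] were put in a general framework by Lin, Nagarajan, Rajaraman and Williamson [17]. Arutyunova and Röglin [2] found the exact constants for radius and diameter. None of this work constrains the shape of the clusters.

Hyperplane trees have a long history in quantization; see Gray and Neuhoff [10]. Effros and Muresan [8] observed that convex cells can be suboptimal for multiresolution quantizers even on the line. Dasgupta and Freund [5] bound the error of random projection trees, which also use some spherical splits, in terms of the intrinsic dimension of the data.

The closest comparisons with the optimal cost come from *explainable clustering*, introduced by Dasgupta, Frost, Moshkovitz and Rashtchian [6]. There the cuts are axis-parallel and $k$ is fixed. For $k$-means, a factor $O(k\log\log k)$ is achievable with $k$ leaves [11]. Makarychev and Shan [19] achieve $O(\log^2k\log\log k)$ with $O(k)$ leaves, by letting a center follow both sides of a nearby cut. We also use that idea. Theorem 3 is a kind of approximate Voronoi diagram in the sense of Har-Peled [12], whose construction has size exponential in the dimension.

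Several of our tools are borrowed. Carving space with Gaussian half-spaces goes back to Karger, Motwani and Sudan [14], and is used in locality-sensitive hashing [1], where a similar quadratic tradeoff appears. Assigning a point to the first random set that contains it is min-wise hashing [4]. Describing a sample by its rank in a Poisson process follows Li and El Gamal [16]. Section 5 uses region growing [3] and the exponential shifts of Miller, Peng and Xu [20].

As in [7], we obtain levels of granularity from the farthest-first traversal of González [9]. For a finite set $S$, let $\mathrm{net}(r)$ be the shortest nonempty prefix of a fixed traversal that comes within $r$ of every point of $S$. These sets are nested, and the points of $\mathrm{net}(r)$ are more than $r$ apart.

**Lemma 4** *If $r\le R$, then at most $2(|\mathrm{net}(r)|-|\mathrm{net}(R)|)$ points of $\mathrm{net}(r)$ have another point of $\mathrm{net}(r)$ within distance $R/2$.*

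PROOF. If such a point lies in $\mathrm{net}(R)$, then its neighbor does not. Two points of $\mathrm{net}(R)$ cannot share a neighbor. ∎

Below, $C$ and $c$ are positive absolute constants that may change from line to line. Subscripts such as $m$ or $\delta$ indicate dependence on those parameters. The standard Gaussian measure is $\gamma$.

## 3 A convex hierarchy for every $k$

### 3.1 A random partition

Fix a large integer $m$ and put $N=\lceil e^{4m^2}\rceil$. A *block* with *apex* $a$ is the following random partition. In this subsection we translate so that $a=0$.

- Draw $g_0\sim\gamma$. The *slabs* of index $j\in\mathbf Z$ are the two sets $\{y: e^j\le\pm\langle g_0,y\rangle<e^{j+1}\}$.
- Independently, let half-spaces $\{y:\langle g,y\rangle\ge\tau\}$, $\tau>0$, arrive as a Poisson process in time, at rate $\gamma(dg)\,m\tau^{m-1}d\tau$. The *list* of a slab of index $j$ consists of the first $N$ arrivals with $\tau\le e^{j+2m}$.
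- Remove the half-spaces on its list from each slab, in order. This gives $N$ *pieces*, and what remains of the slab is one more piece.

The apex lies in no piece. Any other fixed point almost surely lies in one. Given $g_0$, the normals on a list are independent standard Gaussians, independent of their thresholds.

Half-spaces containing $y\ne0$ arrive at rate $\kappa|y|^m$, where $\kappa=\mathbf E\,Z_+^m$ for a standard normal $Z$. Let $H(y)=(g,\tau)$ be the first of them. The following four quantities are independent:

- $Y=\langle g,y\rangle/|y|$, which has the $\chi$ distribution with $m+1$ degrees of freedom;
- the component of $g$ orthogonal to $y$, which is standard Gaussian;
- $(\tau/\langle g,y\rangle)^m$, which is uniform on $[0,1]$;
- the arrival time multiplied by $\kappa|y|^m$, which is exponential with mean one.

Call $y$ *regular* if $H(y)$ is on the list of its slab. In that case $H(y)$ determines its piece. Call $y$ *$\omega$-safe* if its piece contains every $y'$ such that $|\langle g,y'-y\rangle|\le\omega|y|$ for $g=g_0$ and for all $N$ normals $g$ on that list.

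**Lemma 5** *A fixed $y\ne0$ is regular except with probability $Ce^{-m}$. For $0<\omega\le1$, it is $\omega$-safe except with probability $CN\sqrt\omega$.*

PROOF. Except with probability $Ce^{-m}$, we have $|\langle g_0,y\rangle|/|y|\in[e^{-m},e^m]$ and $Y\le e^{m-1}$. The first event puts the bound $e^{j+2m}$ between $e^{m-1}|y|$ and $e^{3m}|y|$. The second then ensures that the threshold of $H(y)$ obeys this bound. Given the first event, each member of the list independently contains $y$ with probability at least $ce^{-3m^2}$. So some member does, except with probability $e^{-m}$, and $H(y)$ arrives no later than that member.

The slab boundaries form geometric sequences. Hence $\langle g_0,y\rangle$ is within $\omega|y|$ of one of them with probability at most $C\omega\ln(2/\omega)\le C\sqrt\omega$. Each member of the list has $|\langle g,y\rangle-\tau|\le\omega|y|$ with probability at most $\omega$. ∎

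The next two lemmas carry the tradeoff. The piece containing $x$ gives about $m$ bits of evidence about which centers are close to $x$. Yet a point at angle $\theta$ from $x$ can name that piece with only $O(m\theta^2+\log m)$ bits.

A piece cut off by $(g,\tau)$ *votes for* a point $s$ if $\langle g,s\rangle\ge0.995\,\tau$ and $\sqrt m\,|s|\le1.005\,\tau$. The last piece of a slab does not vote.

**Lemma 6** *Let $x\ne0$ and $|s-x|=\lambda|x|$. The piece containing $x$ votes for $s$ with probability*

*(1) at least $1-e^{-cm}$ if $\lambda\le1/1000$;*

*(2) at most $e^{-cm}(4\lambda)^{-2}$ if $\lambda\ge1/4$.*

PROOF. Measure lengths in units of $|x|$. Let $H(x)=(g,\tau)$, and let $s^\perp$ be the component of $s$ orthogonal to $x$. Except with probability $e^{-c'm}$, the point $x$ is regular, both $Y/\sqrt m$ and $\tau/\sqrt m$ are within $10^{-4}$ of one, and $|\langle g,s^\perp\rangle|\le10^{-4}\sqrt m\,|s^\perp|$. Substituting these bounds gives (1).

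On the same event, a vote forces $|s|\le1.006$ and $\langle s,x\rangle\ge0.994$, and so $\lambda<1/4$. This proves (2) for $\lambda\le m$. For $\lambda>m$, a vote requires $\langle g,x\rangle\ge\sqrt m\,\lambda/2$ for some normal on the list. That has probability at most $Ne^{-m\lambda^2/8}$, which is smaller than the claimed bound. ∎

**Lemma 7** *For each $z\ne0$ there is a sub-probability distribution $Q_z$ on the pieces, determined by $z$ and the block, with the following properties. Suppose $|x-z|\le\theta|x|$ with $0<\theta\le1/10$, and let $L=-\ln Q_z(\text{piece containing }x)$.*

*(1) The points $x,z$ lie in different pieces with probability at most*
$$\psi(\theta)=\min\{1,\ Cm\theta^{1/4}+Ce^{-m},\ CN\theta^{1/4}\}.$$

*(2) $(\mathbf EL^2)^{1/2}\le C(m\theta^2+\ln m)$, and $\mathbf Ee^{\lambda L}\le C_{m,\lambda}$ for every $\lambda>0$.*

PROOF. (1) A Gaussian $g$ has $|\langle g,x-z\rangle|>\sqrt\theta\,|x|$ with probability at most $\theta$. Lemma 5 with $\omega=\sqrt\theta$ therefore gives the last bound. Its proof also shows that the two slabs differ with probability at most $C\theta^{1/4}$.

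Put $f_y(g)=\langle g,y\rangle_+^m$ and $f=\max(f_x,f_z)$. Then $|f_x-f_z|\le mf^{1-1/m}|\langle g,x-z\rangle|$, and Hölder's inequality gives

$$\Pr[H(x)\ne H(z)]=\frac{\mathbf E|f_x-f_z|}{\mathbf Ef}\le m\left(\frac{2\kappa|x-z|^m}{\kappa|x|^m}\right)^{1/m}\le2m\theta .$$

Two regular points with the same slab and the same $H$ share a piece. This gives the middle bound.

(2) Define $Q_z$ by a random experiment. Choose a slab with a random sign, and with index offset from that of $z$ by $o\in\mathbf Z$, where $o$ has probability proportional to $1/(1+o^2)$. With probability $1/2$, name a uniformly random piece of this slab. Otherwise choose $u\in\mathbf Z$ and $n\ge1$ with probabilities proportional to $1/(1+u^2)$ and $1/n^2$. Name the piece cut off by the $n$th arrival that contains $e^{u/m}z$, if this arrival is on the list.

The offset of the slab of $x$ has exponential tails with absolute constants, since $\ln|Z|$ does. The uniform option gives $L\le C+\ln(1+o^2)+\ln(N+1)$, which proves the exponential moment bound.

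Now let $H(x)=(g,\tau)$, and let $\varphi$ be the angle between $x$ and $z$, so that $\sin\varphi\le\theta$. We have $\langle g,z\rangle=|z|(Y\cos\varphi+Z\sin\varphi)$ with $Z$ standard normal. Suppose $Y\ge\sqrt m/2$ and $|Z|\le\sqrt m$. Then $W=Y/(Y\cos\varphi+Z\sin\varphi)$ lies in $[1/2,2]$, and

$$m\ln W\le C(m\theta^2+\sqrt m\,\theta|Z|).$$

Take $u=\lceil m\ln(W|x|/|z|)\rceil$. Then $|u|\le Cm$, and $H(x)$ contains $e^{u/m}z$. Given $H(x)$ and its arrival time, the earlier arrivals form a Poisson process restricted to the half-spaces that miss $x$. Averaging over the arrival time, the rank $n$ of $H(x)$ among arrivals containing $e^{u/m}z$ satisfies $\mathbf E[n\mid Y,Z]\le1+eW^m$. On our event, $\ln n$ therefore has $L^2$ norm at most $C(1+m\theta^2)$.

If $x$ is also regular, then $L\le C+\ln(1+o^2)+\ln(1+u^2)+2\ln n$. The excluded events have probability $Ce^{-cm}$. On them we use the uniform option and $\ln N=O(m^2)$. ∎

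### 3.2 A first attempt at a hierarchy

We will prove Theorem 1 with $k^{1+4\delta}$ in place of $k^{1+\delta}$ and with $\delta\le1/8$; rescaling $\delta$ then gives the stated form. We choose parameters in this order:

1. $\alpha=C/\sqrt\delta$, for a large absolute constant $C$;
2. a large integer $m$;
3. a small power of two, $\theta_*\le1/\alpha$;
4. a large integer $t_0$.

All four depend only on $\delta$.

For $k$ a power of two, let $S(k)$ be the union of optimal center sets of sizes $1,2,4,\ldots,k$, for both values of $p$. Then $|S(k)|\le4k$. Order the centers so that each $S(k)$ is an initial segment.

We build the hierarchy in *eras* $t=t_0,t_0+1,\ldots$. Put $k_t=2^{2^t}$. Era $t$ has one *stage* for each power of two $k\in(k_{t-1},k_t]$. It begins with a partition $\mathcal P_{t-1}$ of $\mathbf R^d$ into convex cells, each labeled by a center. The initial partition has one cell, labeled by a point of $S(1)$.

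Let $T_t=\lceil C_0\ln k_t/m\rceil$, where the absolute constant $C_0$ is large enough that

$$2^{T_t}e^{-cmT_t/2}\le k_t^{-120}\tag{1}$$

for the constant $c$ of Lemma 6.

On each cell of $\mathcal P_{t-1}$, plant an infinite random tree. The apex of its root is the label of the cell. Each node carries an independent block around its apex, and has one child for each piece. The region of a child is the intersection of its piece with the region of its parent.

Paths are divided into *rounds* of $T_t$ steps. Within a round, a child inherits the apex of its parent. At the end of a round there is a *switch*: the new apex is the first center of $S(k_t)$ that received votes from at least half of the round's pieces. If there is no such center, the node is *dead*.

A switch typically brings the apex at least four times closer to a point, provided that some center is much closer still. So these trees would serve well if we could afford all their nodes. We must select about $k$ of them at stage $k$.

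### 3.3 Selecting the nodes

Roots are *open* from the start. To open a child of an open node, isolate its slab with two cuts and then make the $N$ cuts on the list, unless this was done already. Each cut divides a single current cell. Indeed, the slabs of a node are parallel, so those not yet isolated form undivided convex cells.

The *label* of a point is the apex of the last open node containing it. The partition $\mathcal P_t$ consists of the labeled cells at the end of era $t$.

Consider stage $k$ of era $t$. Write $S=S(k)$ and take nets in $S$. A *request* is a pair $(z,\rho)$ such that $\rho$ is an integer power of two, $z\in\mathrm{net}(\theta_*\rho)$, and some point of $S$ has distance from $z$ in $[\rho/2,4\rho)$.

Put $h=\lceil\log_2(4/\delta)\rceil$ and $t'=\max(t_0,t-h+1)$. A *walk* begins at a root of era $t'$ and steps from nodes to their children. If it steps to an unopened child in an era before $t$, it continues from the next era's root on the cell containing that child.

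A request $(z,\rho)$ assigns weights to steps. At a node with apex $a\ne z$, define the *index* $i=\lfloor\log_2(|z-a|/\rho)\rfloor$. The step to piece $w$ has weight

$$(1-2\eta_i)\,\mathbf 1[z\in w]+\eta_i\,Q_z(w),\qquad\text{where }\ \eta_i=\frac1{m(1+|i|)^3}.$$

If $a=z$, all steps have weight zero. The weight of a walk is the product of the weights of its steps.

The request *claims* a node of era $t$ if some walk to that node has weight at least $k^{-3\delta}$ and has $|i|\le1$ on its last step. At stage $k$ we work from the top down, opening every claimed node that is not dead and whose parent is open.

**Lemma 8** *By the end of stage $k$, the numbers of cells and of open nodes are $O_\delta(k^{1+4\delta})$, and at most $k^2$. This holds for every outcome of the random choices.*

PROOF. We use induction on the stages. If $(z,\rho)$ is a request, then another point of $\mathrm{net}(\theta_*\rho)$ lies within $5\rho$ of $z$. By Lemma 4, the number of requests is at most

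$$\sum_\rho2\big(|\mathrm{net}(\theta_*\rho)|-|\mathrm{net}(16\rho)|\big)\le8k\log_2(16/\theta_*).$$

The number of roots of era $t'$ is either one or at most $k_{t-h}^2\le k^\delta$.

Fix a request and a root. The step weights at a node sum to at most $1-\eta_i$. They therefore define a random walk which, at each node with $|i|\le1$, is killed with probability at least $1/(8m)$. Its expected number of steps from such nodes is at most $8m$. Hence this request and root account for at most $8mk^{3\delta}$ claims.

Each opening takes at most $N+2$ cuts, and the sums over stages and eras are geometric. The resulting constant does not depend on $t_0$, so the bound $k^2$ holds once $t_0$ is large. ∎

### 3.4 A performance guarantee

Fix stage $k$ of era $t$ and a point $x$. Let $s$ be its nearest center in $S=S(k)$, let $r=|x-s|$, and let $D$ be the distance from $x$ to its label at the end of the stage. The *trajectory* of $x$ is the sequence of open nodes containing it at that time, through all eras so far. It has at most $k^2$ nodes.

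Whether a node is opened depends only on earlier eras and on the blocks at its ancestors. We may therefore reveal the blocks along the trajectory one at a time, revealing the rest of an era when the trajectory leaves it. Each new block is independent of the past.

**Lemma 9** *Follow the trajectory from its root in some era $t_1$. Let $\sigma_n$ be the distance from $x$ to the apex after $n$ switches, or zero if there are fewer switches. If $1\le q\le T_{t_1}$ and $n$ is a stopping time with $\sigma_n>0$, then for every real $u$,*

$$\Pr[\,\sigma_{n+\ell}\ge2^{u-\ell}\sigma_n\text{ for some }\ell\ge0\mid\text{past}\,]\le2^{-qu}.$$

PROOF. Consider a round of era $j\ge t_1$ begun at distance $\sigma_n$, and imagine following $x$ to its end. By Lemma 6 and (1), a center at distance $\lambda\sigma_n$ from $x$, with $\lambda\ge1/4$, gets half the votes with probability at most $k_j^{-120}(4\lambda)^{-T_j}$.

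The rounds begun between two consecutive switches lie in distinct eras, since a round that is not completed ends the era for $x$. Therefore

$$\mathbf E[(4\sigma_{n+1}/\sigma_n)^q\mid\text{past}]\le1+\sum_{j\ge t_1}4k_j\cdot k_j^{-120}\le2^q .$$

So $(2^n\sigma_n)^q$ is a nonnegative supermartingale, and the maximal inequality applies. ∎

**Lemma 10** *There is $\delta'\in(0,1]$, depending only on $\delta$, such that for every integer power of two $\rho$,*

*(1) if $\rho\ge\alpha r$, then $\Pr[\rho\le D<2\rho]\le k^{-\delta'}$;*

*(2) if $\rho\ge r/\theta_*$, then $\Pr[\rho\le D<2\rho]\le k^{-110}$.*

PROOF. Apply Lemma 9 from era $t'$ with $q=T_{t'}$. Then $2^{-q}\le k^{-\delta_0}$, where $\delta_0=c\delta/m$. In case (1), put $b=1$ and $\theta=2/\alpha$. In case (2), put $b=\lceil111/\delta_0\rceil$ and $\theta=2\theta_*$. Our parameters can be chosen so that $2^b\theta\le1/1000$ in both cases. Pick $z\in\mathrm{net}(\theta_*\rho)$ with $|z-s|\le\theta_*\rho$, so that $|x-z|\le\theta\rho$.

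Say that a distance is at *scale* $j$ if it lies in $[2^j\rho,2^{j+1}\rho)$. We require four events.

**(A)** Once $\sigma_n$ falls below $2^{-b}\rho$, it stays below $\rho$. By Lemma 9, this fails with probability at most $2^{-qb}$.

**(B)** For every $j$, at most $b+|j|+1$ of the $\sigma_n$ are at scale $j$. Apply Lemma 9 at the first visit to scale $j$, with $u=b+|j|$. Summing over $j$ bounds the failure probability by $3\cdot2^{-qb}$.

**(C)** Every round of era $t$ that the trajectory begins at distance at least $2^{-b}\rho$ would, if followed to its end, give $s$ at least half the votes. By Lemma 6 and (1), this fails with probability at most $k^2\cdot k^{-120}$.

**(D)** Until its distance from the apex first falls below $2^{-b}\rho$, the walk of $x$ has weight at least $k^{-3\delta}$ with respect to $(z,\rho)$. Here the walk takes one step from each node of the trajectory, starting in era $t'$.

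We now bound the probability that (B) holds and (D) fails. There are at most $\sum_{j=t_0}^tT_j\le C\ln k/m$ steps between switches. So under (B), the number of steps at scale $j$ is at most

$$n_j=C(b+|j|+1)\,\frac{\ln k}{m}.$$

At a step at scale $j\ge-b$, Lemma 7 applies with $\theta_j=2^{-j}\theta$, and the index of the step is within one of $j$. The negative logarithm of its weight is thus at most $24\eta_j+\xi$, where

$$\xi=\mathbf 1[x,z\text{ lie in different pieces}]\cdot\big(\ln(8/\eta_j)+L\big).$$

The terms $24\eta_j$ total at most $Cb\ln k/m^2$. Since $b\le Cm/\delta$, this is at most $\delta\ln k$ for large $m$.

For the other terms, we will find $\lambda>0$ and numbers $\beta_j\ge0$ such that

$$\mathbf E[e^{\lambda\xi}\mid\text{past}]\le e^{\lambda\beta_j}\ \text{ at scale }j,\qquad\sum_{j\ge-b}n_j\beta_j\le\delta\ln k.\tag{2}$$

Given these, $\exp(\lambda\sum(\xi-\beta_j))$ is a supermartingale along the steps in (D). The sum ever exceeds $\delta\ln k$ with probability at most $k^{-\lambda\delta}$. Outside that event, (B) implies (D).

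By Cauchy–Schwarz and Lemma 7, for every $\nu>0$,

$$\mathbf E[e^{\nu\xi}-1\mid\text{past}]\le C_{m,\nu}\,\theta_j^{1/8}(1+|j|)^{3\nu}.\tag{3}$$

In case (2), take $\lambda=111/\delta$, and let $\lambda\beta_j$ be the right side of (3) with $\nu=\lambda$. Then $\sum n_j\beta_j\le C_{m,\delta}\,\theta_*^{1/8}\ln k$, so (2) holds for small $\theta_*$.

In case (1), Cauchy–Schwarz and Lemma 7 bound the conditional mean of $\xi$ by

$$\mu_j=C\Big(m\theta_j^2+\sqrt{\psi(\theta_j)}\,\ln\big(m(2+|j|)\big)\Big).$$

These numbers satisfy $\sum_{j\ge-1}(2+|j|)\mu_j\le C(m/\alpha^2+\ln^3m)$. To sum the logarithmic terms, use the three bounds defining $\psi$ in the respective ranges $j\le C\ln m$, $\ C\ln m<j\le Cm^2$ and $j>Cm^2$.

For $\lambda\le1$ we have $e^{\lambda\xi}\le1+\lambda\xi+\lambda^2(e^\xi-1)$. By (3), we may therefore take $\beta_j=\mu_j+\lambda C_{m,1}\theta_j^{1/8}(1+|j|)^3$. If $\lambda$ is small enough in terms of $m$, then

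$$\sum_{j\ge-1}n_j\beta_j\le C\left(\frac1{\alpha^2}+\frac{\ln^3m}{m}\right)\ln k\le\delta\ln k .$$

This is the step that determines $\alpha$.

All four events thus hold except with probability $4k^{-b\delta_0}+k^{-118}+k^{-\lambda\delta}$. For large $t_0$, this is within the stated bounds. It remains to show that the four events exclude $\rho\le D<2\rho$.

Suppose otherwise, and let $v$ be the last node of the trajectory, with apex $a$. By (A), the distance has never been below $2^{-b}\rho$ since the start of era $t'$. By (C), each switch in era $t$ chose a center no later in the order than $s$. Apexes from earlier eras lie in $S(k_{t-1})$. Hence $a\in S$, and $(z,\rho)$ is a request.

The step from $v$ has index between $-1$ and $1$. By (D), the child of $v$ containing $x$ is claimed, and by (C) it is not dead. So it is open, a contradiction. ∎

Lemma 10 does not yet handle points extremely close to a center, for which even a rare mistake is too expensive. Let $\mathcal G$ be the event that every $s\in S$

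- is its own label after stage $k$, and
- is $k^{-10}$-safe in each block on its trajectory whose apex is not $s$.

**Lemma 11** *We have $\Pr[\mathcal G]\ge1-1/k$. Moreover, if $\rho>r>0$, then $\Pr[\mathcal G\text{ and }D\ge\rho]\le k^{34}(r/\rho)^3$.*

PROOF. There are at most $4k$ centers in $S$, each with at most $4k_t\le4k^2$ possible labels. Lemma 10(2), applied to the centers themselves, and Lemma 5 bound the failure probability of $\mathcal G$ by

$$16k^3\cdot k^{-110}+4k^3\cdot CNk^{-5}\le1/k.$$

Now follow $x$ from era $t_0$. If $\mathcal G$ holds and $D\ge\rho$, then $x$ and $s$ have different labels. So they first separate at some block in which $s$ is either safe or the apex. Let $F_n$ be the event that such a first separation occurs after exactly $n$ switches. Condition on the past up to the $n$th switch. We may assume $\sigma_n>0$, since otherwise $D=0$.

If $\sigma_n\ge2r$, then $s$ is at least $\sigma_n/2$ from the apex. In that case $F_n$ requires $|\langle g,x-s\rangle|>k^{-10}\sigma_n/2$ for one of at most $k^2(N+1)$ Gaussian vectors. By the sixth moment bound, its conditional probability is at most $k^{64}(r/\sigma_n)^6$. This bound is trivial if $\sigma_n<2r$.

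By Lemma 9 with $q=6$, the conditional probability that $D\ge\rho$ is at most $(\sigma_n/\rho)^6$. The probability that both events occur is at most the geometric mean of the two bounds, which is $k^{32}(r/\rho)^3$. Sum over the at most $k^2$ values of $n$. ∎

PROOF OF THEOREM 1. For $r>0$ and $\rho\ge r/\theta_*$, Lemmas 10 and 11 give

$$\Pr[\mathcal G,\ \rho\le D<2\rho]\le\big(k^{-110}\big)^{1/4}\big(k^{34}(r/\rho)^3\big)^{3/4}=k^{-2}(r/\rho)^{9/4}.$$

For $\alpha r\le\rho<r/\theta_*$, use Lemma 10(1). Since $p<9/4$, summing over powers of two $\rho$ yields

$$\mathbf E\big[D^p\,\mathbf 1[\mathcal G,\ D\ge2\alpha r]\big]=O_\delta(k^{-\delta'})\,r^p.$$

This also holds when $r=0$, by the definition of $\mathcal G$.

Now sum over the data points, for which $\sum_xr^p\le\mathrm{opt}_p(k)$, and apply Markov's inequality. Except with probability $O_\delta(k^{-\delta'})$, the partition at stage $k$ costs at most $((2\alpha)^p+1)\,\mathrm{opt}_p(k)$ for both values of $p$. The implied constant does not depend on $t_0$. Since $k$ runs through powers of two, these probabilities sum to less than one when $t_0$ is large. Fix an outcome in which every stage succeeds.

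Perform the cuts in order, skipping those that do not divide the data in their cell. This gives a convex hierarchical clustering. Refinement never increases cost, so Lemma 8 gives the theorem whenever $k$ is a stage. Any other $k$ can be rounded up to the next stage, which only changes $C_\delta$. ∎

## 4 Worst-case performance of convex hierarchies

Our bad example has two kinds of points. Heavily duplicated points force an early level to cut space into cells of small Gaussian measure. Light points come in many tight clouds, which any such partition breaks apart.

### 4.1 The heavy points

We use three published facts.

- Among convex bodies of a given volume, the ball minimizes the largest volume of an inscribed polytope with at most $v$ vertices (Macbeath [18]).
- Polytopes in $\mathbf R^d$ with at most $v$ vertices have VC dimension at most $8d^2v\log_2v$ (Kupavskii [15]).
- For a probability measure and a class of VC dimension $V$, some $O((V/\epsilon)\log(V/\epsilon))$ points meet every member of measure at least $\epsilon$ (Haussler and Welzl [13]).

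**Lemma 12** *For large $d$, there is a set $W$ of at most $e^{Cd}$ points such that every convex $A\subset\mathbf R^d$ with $\gamma(A)\ge e^{-d}$ contains two points of $W$.*

PROOF. Bisect $A$ by a hyperplane; it is enough to meet each half. Let $U$ be the ball of radius $3\sqrt d$ about the origin, so that $\gamma(U)\ge1-e^{-2d}$. Each half meets $U$ in Gaussian measure at least $e^{-d}/4$. It therefore contains a convex body in $U$ of volume at least $e^{-Cd}\,\mathrm{vol}(U)$.

A maximal 1-separated subset of the unit sphere has at most $3^d$ points, and its convex hull contains the ball of radius $1/2$. By Macbeath's theorem, our convex body contains a polytope with at most $3^d$ vertices and at least a $2^{-d}$ fraction of its volume. Apply the other two facts to the uniform measure on $U$. ∎

### 4.2 The light points

Let $b=\lceil24B\rceil$ and $\theta^2=2\ln b/d$. By taking the constant $c$ in Theorem 2 small, we can make $\theta$ smaller than any given absolute constant. In particular $b\le e^d$.

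Let $K=\lceil e^{C_1d}\rceil\ge B|W|$, for a large absolute constant $C_1$. Using independent standard Gaussian vectors $Y_i$ and $G_{ij}$, define

$$\mu_i=\sqrt{1-\theta^2}\,Y_i,\qquad x_{ij}=\mu_i+\theta G_{ij}\qquad(1\le i\le K,\ 1\le j\le b).$$

The points $x_{i1},\ldots,x_{ib}$ form the $i$th *cloud*.

**Lemma 13** *There are absolute constants $\zeta,C_2>0$ such that, with positive probability, all of the following hold.*

*(1) The $\mu_i$ are more than $4\zeta\sqrt d$ apart, and $|x_{ij}-\mu_i|\le C_2\theta\sqrt d$ for all $i,j$.*

*(2) Suppose $\mathbf R^d$ is divided by recursive hyperplane cuts into at most $M=\lfloor B|W|\rfloor$ cells, each of Gaussian measure at most $e^{-d}$. If $n_{iA}$ points of cloud $i$ lie in cell $A$, then $\sum_{i,A}n_{iA}^2\le3Kb$.*

PROOF. Two given $\mu_i$ are within $4\zeta\sqrt d$ with probability at most $(C\zeta)^d$. A given $|G_{ij}|$ exceeds $C_2\sqrt d$ with probability at most $e^{-cC_2^2d}$. Union bounds give (1) with probability tending to one.

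For $j\ne j'$, the vectors $x_{ij}$ and $x_{ij'}$ are standard Gaussians with correlation $\varrho=1-\theta^2$. By Gaussian hypercontractivity [21], they both lie in a set $A$ with probability at most

$$\gamma(A)^{2/(1+\varrho)}\le\gamma(A)^{1+\theta^2/2}.$$

In a fixed partition as in (2), they therefore share a cell with probability at most $e^{-d\theta^2/2}=1/b$.

For fixed $j,j'$, these $K$ pairs are independent. Fewer than $M$ recursive cuts can partition $4K$ given points in at most $K^{CdM}$ ways. By the Vapnik–Chervonenkis inequality [23], the probability that some partition as in (2) keeps more than $2K/b$ of the pairs together is at most

$$4K^{CdM}e^{-K/(8b^2)}.$$

For large $C_1$, this is negligible even after summing over $j,j'$. Hence $\sum n_{iA}^2\le Kb+b^2\cdot2K/b=3Kb$. ∎

PROOF OF THEOREM 2. Fix clouds as in Lemma 13, and assume $C_2\theta\le\zeta$. The data set consists of these clouds and $w$ copies of each point of $W$. Let $k_1=|W|$ and $k_2=|W|+K\le2K$. Both optimal costs are positive, since there are almost surely more than $k_2$ distinct points. Also $\mathrm{opt}_p(k_1)$ is bounded independently of $w$, and

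$$\mathrm{opt}_p(k_2)\le Kb\,(C_2\theta\sqrt d)^p.$$

Take any convex hierarchy. If $\mathbb C_{Bk_1}$ puts two distinct points of $W$ together, then its cost is at least a fixed positive multiple of $w$. For large $w$, the theorem then holds with $k=k_1$.

Otherwise, by Lemma 12, the cells defining $\mathbb C_{Bk_1}$ all have measure below $e^{-d}$, so Lemma 13(2) applies to them. Call $x_{ij}$ *served* if the center of its cluster in $\mathbb C_{Bk_2}$ is within $2\zeta\sqrt d$ of $\mu_i$. Each cluster of $\mathbb C_{Bk_2}$ lies in a single cell $A$, and serves points of at most one cloud. There are at most $2BK$ clusters. By Cauchy–Schwarz, the number of served points is at most

$$\sqrt{2BK\cdot3Kb}\le Kb/2.$$

Every other light point is at least $\zeta\sqrt d$ from its center. The ratio at $k_2$ is therefore at least $\frac12(\zeta/C_2\theta)^p\ge c\,(d/\ln2B)^{p/2}$. ∎

## 5 A single value of $k$

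For Theorem 3 it suffices to obtain the factor $1+10\varepsilon$ for $\varepsilon\le1/100$. Squared distances to different centers differ by affine functions. We can therefore find an approximately nearest center with half-space tests, by raising a threshold until one of these functions falls below it. This is affordable only over a limited range of distances, so we proceed one range at a time.

Notation in this section is independent of Section 3. Put

$$\kappa=1/\varepsilon,\quad h=\left\lceil\sqrt{\ln k/\ln\kappa}\right\rceil,\quad\Gamma=3\kappa^2,\quad A=\Gamma^h,\quad\ell=\ln(16k),\quad L=A^2\ell .$$

### 5.1 Levels of balls

Let $\lambda_t=L^{-t}\,\mathrm{diam}(S)$ and $N_t=\mathrm{net}(\lambda_t)$. The levels run from $t=0$ to the first $t$ for which $A\lambda_t$ is below the minimum distance in $S$.

For each $s\in N_t$, choose a radius $\rho\in\{\lambda_t,\Gamma\lambda_t,\ldots,\Gamma^{h-1}\lambda_t\}$ with

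$$|N_{t+1}\cap B(s,\Gamma\rho)|\le k^{1/h}\,|N_{t+1}\cap B(s,\rho)|.\tag{4}$$

One exists because all these counts lie between $1$ and $k$. Greedily select disjoint balls $B(s,\rho)$ in decreasing order of radius. These are the *balls of level $t$*.

Write $s_i$ and $\rho_i$ for the center and radius of ball $i$. At each level, every point of $S$ is *covered* by some ball $i$, meaning that it is within $3\rho_i$ of $s_i$. Put $R_i=\kappa\rho_i$ and $D_i=\kappa^2\rho_i$, so that $\kappa^2\lambda_t\le D_i\le A\lambda_t/3$.

The *candidates* of ball $i$ are the balls $j$ of the next level with $|s_j-s_i|\le3D_i=\Gamma\rho_i$. They satisfy $D_j\le\varepsilon D_i$. Call $i$ *branching* if it has at least two candidates.

**Lemma 14** *The numbers of candidates of all branching balls sum to at most $4k^{1+1/h}$. At most $4k$ distinct balls are candidates of branching balls.*

PROOF. Let $i$ be branching, at level $t$. Each point of $N_{t+1}\cap B(s_i,\Gamma\rho_i)$ has another point of $N_{t+1}$ within $2A\lambda_t\le\lambda_{t-1}/2$. By Lemma 4, at most $2(|N_{t+1}|-|N_{t-1}|)$ points have this property, and these bounds sum to at most $4k$. This proves the second claim. The first follows from (4) and the disjointness of the balls at each level. ∎

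### 5.2 The tree

Give every ball $j$ an independent exponential variable $E_j$ of mean one. By Lemma 14, with probability at least $3/4$ we have $E_j\le\ell$ for all candidates of branching balls. Call this event $\mathcal E$.

Each node of the tree has a convex cell and a ball. The root has cell $\mathbf R^d$ and the only ball of level zero. A node with ball $i$, at level $t$, is treated as follows.

- If $t$ is the last level, or if the cell misses $B(s_i,D_i)$, it is a leaf labeled $s_i$.
- Otherwise, if $i$ has one candidate, the cell passes uncut to a child with that ball.
- Otherwise put $\Delta=\lambda_{t+1}^2/\ell$, and for each candidate $j$ define the affine function
$$f_j(x)=\frac{|x-s_j|^2-R_j^2-|x-s_i|^2}{\Delta}-E_j .$$
Go through the pairs $(n,j)$, with $n$ an integer and $|n|\le L^4$, in lexicographic order. For each pair, cut off $\{f_j<n+1\}$ from what remains, as a child with ball $j$. The final remainder is a leaf labeled $s_i$.

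On $\mathcal E$, we have $|f_j|\le L^4-1$ throughout $B(s_i,\kappa D_i)$. So a point of that ball goes to the child given by the lexicographically least pair $(\lfloor f_j(x)\rfloor,j)$.

**Lemma 15** *On $\mathcal E$, every $x$ is within $(1+10\varepsilon)r$ of its label, where $r=\min_{s\in S}|x-s|$.*

PROOF. Suppose $x\in B(s_i,\kappa D_i)$ moves from ball $i$ to ball $j$. We claim that for any $s\in S$ with $|s-s_i|\le2D_i$,

$$|x-s_j|^2\le(1+\varepsilon)|x-s|^2+R_j^2.\tag{5}$$

Indeed, a ball $j'$ covering $s$ at the next level is a candidate, and

$$|x-s_{j'}|^2\le(1+\varepsilon)|x-s|^2+9(1+\kappa)\rho_{j'}^2\le(1+\varepsilon)|x-s|^2+R_{j'}^2/2.$$

This settles the case $j=j'$. Otherwise use $f_j(x)<f_{j'}(x)+1$ and $\Delta(\ell+1)\le R_{j'}^2/2$. Note also that every label below a node with ball $i$ is within $4D_i$ of $s_i$.

If $|x-s_i|\le D_i$ at every node on the path of $x$, then the path reaches the last level, and there $s_i$ is the nearest point of $S$.

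Otherwise consider the first node with $|x-s_i|>D_i$. Here $|x-s_i|\le(1+2\varepsilon)r$. At the root, this holds because $\mathrm{diam}(S)\le\varepsilon^2D_i$. At any other node, it follows from $R_i=\varepsilon D_i$ and from (5), applied at the parent with $s$ the nearest point to $x$.

If this node is a leaf, we are done. If $|x-s_i|>\kappa D_i$, then the label is within $4\varepsilon|x-s_i|$ of $s_i$. In the remaining case, (5) with $s=s_i$ bounds the distance from $x$ to its label by

$$(1+\varepsilon)|x-s_i|+R_j+4D_j\le(1+6\varepsilon)|x-s_i|.$$

Finally, $(1+2\varepsilon)(1+6\varepsilon)\le1+10\varepsilon$. ∎

**Lemma 16** *Fix a ball $i$, and let $X_i$ be the number of nodes with this ball whose cells meet $U=B(s_i,D_i)$. Then $\mathbf E[X_i\mathbf 1_{\mathcal E}]=O(L^3)$.*

PROOF. Let $i$ have level $t$. Any ancestor of such a node, with ball $a$ at level $u$, has $U\subset B(s_a,5D_a)$. We count only ancestors with this property. On $\mathcal E$ they divide $U$ by the lexicographic rule, so it suffices to bound the unconditional expected count under that rule, with $n$ unrestricted. The variables used at different levels are independent, and we may multiply bounds level by level.

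At such an ancestor, every $x\in U$ satisfies

$$|f_j(x)-f_j(s_i)|\le\frac{6D_aD_i\,\ell}{\lambda_{u+1}^2}\le\eta,\qquad\text{where }\eta=L^{3-(t-u)}.$$

Thus each $j$ occurs on $U$ with at most $2\eta+2$ values of $n$.

*Case $t-u=1$.* Only $j=i$ matters, so there are $O(L^2)$ relevant children.

*Case $t-u=2$.* Only the set $J$ of candidates that themselves have $i$ as a candidate matters. For $j\in J$, the quantity $|x-s_j|^2/\Delta$ differs on $U$ from its value at $s_i$ by at most $7D_jD_i\ell/\lambda_{t-1}^2\le1$. So if $j$ wins somewhere in $U$, then

$$f_j(s_i)\le\min_{j'\in J}f_{j'}(s_i)+3.$$

Since $E_j$ is exponential, this event is at most $e^3$ times as likely as the event that $j$ attains the minimum. The expected number of such $j$ is therefore at most $e^3$, which gives $O(L)$ relevant children.

*Case $t-u\ge3$.* Here $\eta\le1$. Write $F_j=f_j(s_i)+\eta$. If $(n,j)$ wins somewhere in $U$, then

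$$F_j\in[n,n+1+2\eta),\qquad F_{j'}\ge n+1\ \text{ for }j'<j,\qquad F_{j'}\ge n\ \text{ for }j'>j.$$

The density of $F_j$ is proportional to $e^y$ up to a cutoff, and zero beyond it. Hence the first condition is at most $1+C\eta$ times as likely as $F_j\in[n,n+1)$. With this replacement, the events are disjoint for different pairs $(n,j)$. So the expected number of children meeting $U$ is at most $1+C\eta$.

The factors from the last case have a bounded product. ∎

PROOF OF THEOREM 3. Cuts are made only at nodes counted by $X_i$, with $i$ branching. Each such node makes $O(L^4)$ cuts per candidate. By Lemmas 14 and 16 and Markov's inequality, some outcome in $\mathcal E$ has $O(L^7k^{1+1/h})$ cuts. Substituting the values of $L$ and $h$ gives the stated size, and Lemma 15 gives the accuracy. ∎

## 6 Practical issues and open questions

### 6.1 Fewer extra clusters

Theorems 1 and 2 match for each small fixed $\delta$, but our constant $C_\delta$ is very large. With only $O(k)$ clusters, the lower bound for $k$-means is $\Omega(\log k)$. Is there always a convex hierarchy that achieves $O(\log k)$ for every $k$? We also do not know whether the overhead in Theorem 3 can be made polylogarithmic in $k$.

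### 6.2 The maximum radius

Theorem 3 applies to the $k$-center cost, but Theorems 1 and 2 do not. The upper bound tolerates a few badly served points, and the lower bound relies on duplication. The corresponding tradeoff for the maximum radius is left open.

### 6.3 Running time and depth

The optimal centers in Section 3 can be replaced by approximate ones, at the cost of their approximation factor. We have not analyzed the time needed to build the trees. We have also bounded their size and not their depth, and it is depth that governs the time to place a new point. How does the tradeoff change if the tree must be shallow?
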